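\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\Plan}{\mathrm{Plan}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}

\title{\LARGE \bf Multi-Agent Graph Bandits Without Communication:\\
Optimal Regret and Critical Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the agents of a multi-agent graph bandit need to communicate. In this model, introduced in \cite{PZL}, $N$ agents walk for $T$ rounds on a graph with $K$ nodes and diameter $D$. The random reward of each node is multiplied by a weight that depends on the number of agents there. We let each agent see the reward of its own node and nothing else. For concave weights and $N\le K$, we give an algorithm with regret $\tilde O(N\sqrt{KT}+N^2KD)$. The leading term matches the bound proved in \cite{PZL} with full communication, and it is optimal without communication. For arbitrary nondecreasing weights, the minimax regret is $\tilde\Theta(T^{2/3})$ exactly when the weights have a \emph{critical tie}, at which more agents must move together than can watch a node together. Otherwise it is $\tilde O(T^{3/5})$. Lastly, we show that the second case does not collapse to $\sqrt T$: a system with three agents, three nodes and no critical tie has regret $\tilde\Omega(T^{4/7})$.
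\end{abstract}

\section{Introduction}

In a Multi-Armed Bandit (MAB), a learner repeatedly samples one of $K$ unknown reward distributions and tries to earn nearly as much as the best one would give \cite{LS}. In a graph bandit, the distributions sit on the nodes of a graph along which the learner must walk \cite{ZJL}. Paschalidis, Zhang and Li \cite{PZL} placed a team of $N$ agents on the graph and weighted each reward by a function of the number of agents collecting it. Their algorithm has regret $O(\gamma N\log(T)[\sqrt{KT}+DK])$, where $\gamma=1$ for concave weights.

That algorithm pools all observations at a coordinator. Its authors regard communication as a necessary consequence of nonlinear weights, and they leave decentralized learning open. The difficulty is that agents with slightly different estimates may each carry out their part of a different good plan, and the mixture may be a bad plan.

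Many multi-agent MAB algorithms have no coordinator. Most of them send messages \cite{MKR} or signal through the effect of their actions on the rewards of others \cite{BP,WXL,Gan}. The closest work to ours allows neither. Bubeck and Budzinski \cite{BB} and Bubeck, Budzinski and Sellke \cite{BBS} study players who must occupy distinct arms. The bound of \cite{BBS}, the best published one we know of, is $O(NK^{11/2}\sqrt{T\log T})$. Liu and Sellke \cite{LiuS} determine the gap-dependent guarantees of that model. These works have neither a graph nor general weights, and their minimax rate in $T$ is the same as with communication, up to logarithms.

\noindent\textbf{Our Contributions.} We remove all communication, explicit or implicit, from the model of \cite{PZL} and show that the cost depends on the shape of the weights.
\begin{itemize}
\item For concave weights and $N\le K$, our algorithm \texttt{Silent-G} attains the optimal leading term $\tilde O(N\sqrt{KT})$. In the model of \cite{BBS}, it lowers $K^{11/2}$ to $K^{1/2}$ at the price of logarithmic factors and a lower-order term.
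\item For general weights, we give a necessary and sufficient condition for the minimax regret to be $\tilde\Theta(T^{2/3})$. When it fails, the regret is $\tilde O(T^{3/5})$.
\item We give a system whose minimax regret is polynomially separated from both $\sqrt T$ and $T^{2/3}$. No such rate occurs in finite partial monitoring with one learner \cite{PM}.
\end{itemize}

We borrow several tools. Random decision boundaries, and safety margins that widen with depth, come from \cite{BB,BBS}. Randomly shifted rounding is used in replicable learning \cite{ILPS}, and exponential perturbations in \cite{KV}. Our ranking rule plays the role of the memoryless assignments of \cite{BKPTW}. The idea that coordination is limited by how many agents can agree on a value goes back to consensus numbers \cite{Her}.

Section \ref{sec:form} gives the model and examples, Section \ref{sec:alg} the algorithms, and Section \ref{sec:main} the results. Complete proofs are in the Appendix.

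\section{Problem Formulation}\label{sec:form}

\subsection{Silent Multi-Agent Graph Bandit}

Let $G$ be a connected undirected graph on $[K]$, $K\ge2$, with self-loops and diameter $D$. Node $k$ has an unknown distribution on $[0,1]$ with mean $\mu_k$. Its reward in round $t$ is $X_{k,t}$, and all rewards are independent. In each of $T\ge2$ rounds, each agent $i\in[N]$ traverses an edge to a node $k_{i,t}$.

An \emph{allocation} $C=(c_1,\dots,c_K)$ lists the number of agents on each node, and $\mathcal C$ is the set of allocations. Playing $C$ in round $t$ earns $\sum_k f_k(c_k)X_{k,t}$. Throughout, the weights $f_k$ are nondecreasing, with $f_k(0)=0$ and $f_k(1)=1$. Write $f(C)=(f_k(c_k))_{k\in[K]}$, and let $\Opt(\nu)$ be the set of allocations that maximize $\langle f(C),\nu\rangle$. The \emph{gap} of $C$ is
\[
\max_{C'\in\mathcal C}\langle f(C')-f(C),\mu\rangle .
\]
The regret is the expected sum of the gaps of the allocations played.

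We consider \emph{silent} policies. Each agent knows $G$, the weights, $N$, $T$, its own index and its own position. As in \cite{BBS}, the agents share a random seed. In round $t$, agent $i$ observes only $X_{k_{i,t},t}$. No agent can therefore affect what another observes. Agents on the same node do see the same number. Let $R^*(T)$ be the infimum, over silent policies, of the worst-case regret over reward distributions.

An \emph{$m$-chain} is a sequence of one or more allocations, each obtained from the previous one by relocating at most $m$ agents.

\begin{definition}[Critical tie]
Let $\nu\in(0,1)^K$, $k\in[K]$ and $s=\max\{c_k:C\in\Opt(\nu)\}$. The pair $(\nu,k)$ is a \emph{critical tie} if no $s$-chain within $\Opt(\nu)$ leads from an allocation that minimizes $f_k(c_k)$ over $\Opt(\nu)$ to one that maximizes it.
\end{definition}

As $\mu_k$ crosses $\nu_k$, more than $s$ agents must then move at once, but only $s$ can watch node $k$ together without loss. The definition does not involve $G$.

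\subsection{Examples}\label{sec:ex}

\subsubsection{Coverage}
Drones serve communities, and each further drone at a community adds no more than the previous one. The weights are concave.

\subsubsection{Joint Transport}
Two robots serve three sites. Sites 1 and 2 need one robot each, so $f_1(2)=f_2(2)=1$. Site 3 holds heavy loads, and $f_3(2)=3$. At $\nu=(0.6,0.6,0.4)$ the optimal allocations are $(1,1,0)$ and $(0,0,2)$. Passing between them moves two robots, and neither puts two on site 1. Hence $(\nu,1)$ is a critical tie.

\subsubsection{A Crew and a Helper}
Let $N=K=3$, and for $c\ge2$ let
\begin{equation}\label{eq:crew}
f_1(c)=f_2(c)=3,\qquad f_3(c)=1 .
\end{equation}
At positive means, an optimal allocation puts two agents on the better of nodes 1 and 2, and the third agent on the better remaining node. It is therefore one of
\begin{align*}
C^1&=(2,0,1),& C^2&=(0,2,1),\\
C^3&=(2,1,0),& C^4&=(1,2,0).
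\end{align*}
Each set $\Opt(\nu)$ is either $\{C^1,C^2\}$ or a segment of the $1$-chain $C^1,C^3,C^4,C^2$. In the first case two agents move, and the two nodes whose counts change have $s=2$. So there is no critical tie.

\section{Silent Graph Bandit Learning}\label{sec:alg}

Sections \ref{sec:silent} and \ref{sec:plan} describe \texttt{Silent-G}, for concave weights. Section \ref{sec:convoy} describes \texttt{Convoy-G}, for any weights without a critical tie. Set $\Lambda=3\log(2NKT)$.

\subsection{Algorithm}\label{sec:silent}

Split node $k$ into \emph{slots} $s=(k,j)$, $j\in[N]$, of weight $w_s=f_k(j)-f_k(j-1)\in[0,1]$. For $x\in[0,1]^K$, the \emph{value} of $s$ is $v_s(x)=w_sx_k$. Let $\theta_1(x)\le\dots\le\theta_N(x)$ be the $N$ largest values. No allocation has mean reward above $\sum_n\theta_n(\mu)$. By concavity, agents who choose distinct slots earn at least the sum of their values. The task is thus to choose valuable slots that are distinct.

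The seed supplies $U$, uniform on $[0,1]$, and a standard exponential variable $\xi_s$ for each slot, all independent. Put
\begin{gather*}
L=\lceil\log_2T\rceil,\qquad h_0=4L+2,\qquad H=40\Lambda h_0,\\
r_\ell=2^{-\ell},\qquad \rho_\ell=5\Lambda r_\ell .
\end{gather*}
Let $d_\ell(z)$ be the distance from $z$ to the grid $U+r_\ell\mathbb Z$. Let $\mathcal N=\{1,2,4,\dots\}\cap[N]$.

Time is divided into epochs. In epoch $e\ge0$, put $\varepsilon=N2^{-e}$ and $\eta_n=\varepsilon/n$ for $n\in\mathcal N$. Define
\begin{align*}
p_{k,n}(x)&=\theta_n(x)-x_k,\\
m_{k,n}(x)&=\inf_{\ell\ge1}\max\{d_\ell(x_k),\,p_{k,n}(x)-4\rho_\ell\},\\
\omega_{k,n}(x)&=\max\{\eta_n,\,m_{k,n}(x)/H\},
\end{align*}
and $\omega_k=\min_{n\in\mathcal N}\omega_{k,n}$. Every agent will know $\mu_k$ to precision $\omega_k(\mu)$. Roughly, $p_{k,n}$ is the cost of sampling $k$ when $n$ nodes are explored at once. High precision is demanded when this cost is low, or when the mean lies close to a grid point. Finally, let
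\[
\Bx(x,h)=\{y\in[0,1]^K:|y_k-x_k|\le h\,\omega_k(x)\ \forall k\}.
\]

An epoch consists of \emph{phases}, listed in Algorithm \ref{alg:silent}. Each phase explores a block $B$ of at most $n$ nodes. The slots $(k,1)$ with $k\in B$ are its \emph{test slots}.

\begin{algorithm}[hbt]
\caption{\texttt{Silent-G}, as run by agent $i$}\label{alg:silent}
\begin{algorithmic}[1]
\State For each $n\in\mathcal N$, fix a common partition of $[K]$ into $\lceil K/n\rceil$ blocks of at most $n$ nodes.
\For{$e=0,1,\dots$ until round $T$}
\State $x^i\gets$ the empirical means of the rewards that $i$ has seen, with $0$ for unvisited nodes.
\For{each $n\in\mathcal N$, each of its blocks $B$, each $j\in[N]$}
\State Apply the moves that $i$ accepts to the initial tokens (Section \ref{sec:plan}).
\State Walk by a shortest path to the node of token $i+j \pmod N$ and stay there. The phase lasts $D-1+\lceil4\Lambda/\eta_n^2\rceil$ rounds.
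\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Offline Planning}\label{sec:plan}

Fix a phase. Let $q_0(z)=1$. For $\ell\ge1$, let $q_\ell(z)$ be $z$ rounded up to the grid $U+r_\ell\mathbb Z$. The level-$\ell$ \emph{score} of a slot $s$ of node $k$ is
\begin{equation}\label{eq:score}
w_sq_\ell(x_k)+r_\ell\bigl(\xi_s+3\Lambda\,\mathbf 1\{s\text{ is a test slot}\}\bigr).
\end{equation}
Let $S_\ell(x)$ be the $N$ slots of highest score, with ties broken in a fixed order. The set $S_0$ does not depend on $x$. Place $N$ numbered \emph{tokens} on it in a fixed order.

There is a sorting network with one wire per slot and depth $\Delta=O(\log(NK))$ \cite{AKS}; fix one. Given a set $A$ of slots, start each slot on its own wire, with key $1$ if it lies in $A$ and key $0$ otherwise. Sort the ones to the front, never exchanging equal keys. The \emph{rank} of $s\in A$ is its output position.

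A \emph{move} $(\ell,a,b)$ carries the token on slot $a$ to slot $b$ at level $\ell$. The set $\Plan(x)$ consists of the moves $(\ell,a,b)$, $1\le\ell\le L$, for which the rank of $a$ in $S_{\ell-1}(x)\setminus S_\ell(x)$ equals the rank of $b$ in $S_\ell(x)\setminus S_{\ell-1}(x)$. Applied in order of level, they take the tokens from $S_0$ to $S_L(x)$.

The \emph{past} of a move in a plan is the smallest set that contains it and, with any move, every lower-level move of the plan that shares a slot with that move. A move out of a test slot $(k,1)$ is \emph{held} at $y$ if $m_{k,n}(y)\le H\eta_n$. A move is \emph{stable} on a set $Y$ if
\begin{itemize}
\item it belongs to $\Plan(y)$, with the same past, for every $y\in Y$; and
\item no move of this past is held at any $y\in Y$.
\end{itemize}
Agent $i$ \emph{accepts} a level-$\ell$ move if it is stable on $\Bx(x^i,4\ell)$.

\subsection{General Weights}\label{sec:convoy}

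Let $\mathcal P$ be the convex hull of the vectors $f(C)$. We say that $C$ \emph{represents} $f(C)$. For an edge $g$ of $\mathcal P$ with endpoints $a,a'$, let $J_g=\{k:a_k\ne a'_k\}$ and
\[
\lambda_g(\nu)=\frac{\langle a-a',\nu\rangle}{\|a-a'\|_1},\qquad
s(g)=\min_{k\in J_g}\ \max_{C:f(C)\in g}c_k .
\]
We call $s(g)\in[N]$ the \emph{audience} of $g$. For $k\in J_g$, an allocation that maximizes $c_k$ on $g$ also maximizes $f_k(c_k)$, so it represents an endpoint. Hence any $s(g)$ agents can watch $k$ together while the team plays an endpoint of $g$.

Let $\Theta\subset(0,\infty)^K$ be open and convex. A vertex or edge of $\mathcal P$ is \emph{alive} in $\Theta$ if it is exactly the set of maximizers of $\langle\cdot,\nu\rangle$ on $\mathcal P$ for some $\nu\in\Theta$. The endpoints of an alive edge are alive, since $\Theta$ is open.

\begin{lemma}[Chains]\label{lem:chain}
Suppose there is no critical tie, $m\ge1$, and every edge alive in $\Theta$ has audience at most $m$. Then any two allocations that represent alive vertices are joined by an $m$-chain of length at most $|\mathcal C|$, each member of which is optimal somewhere in $\Theta$.
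\end{lemma}

\texttt{Convoy-G} has four parts. All arbitrary choices are made by rules fixed in advance.

\emph{Initialization.} The agents gather and spend $\lceil T^{3/5}\rceil$ rounds together at each node. This gives them identical empirical means $z$. Put $\delta=\sqrt\Lambda\,T^{-3/10}$ and
\[
\Theta_{N+1}=\{\nu'\in(0,\infty)^K:\|\nu'-z\|_\infty<2\delta\}.
\]
From now on they aim at $\nu=\mu+T^{-2/5}u$, where $u$ is uniform on $(0,1)^K$ and comes from the seed.

\emph{Plans.} For $m=N,\dots,1$, let $\mathcal E_m$ be the set of edges of audience $m$ that are alive in $\Theta_{m+1}$. Let $\Theta_m$ be the part of $\Theta_{m+1}$ on which every $\lambda_g$, $g\in\mathcal E_m$, has the same sign as at $\nu$. These signs are almost surely nonzero. So every edge alive in $\Theta_m$ has audience less than $m$.

A \emph{root} is an assignment of agents to nodes that represents a vertex alive in $\Theta_{N+1}$. Its plan passes through the levels $m=N,\dots,1$. If the current vertex is alive in $\Theta_m$, level $m$ is empty. Otherwise the level follows an $m$-chain, given by Lemma \ref{lem:chain} for $\Theta_{m+1}$, to a vertex alive in $\Theta_m$. Each step names a group of at most $m$ agents and their destinations. The plan down to level $m$ depends only on the root and on $\Theta_{N+1},\dots,\Theta_m$.

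\emph{Tests.} Epoch $e\ge0$ has one phase per root, with $D$ rounds for travel and $\lceil\Lambda4^e\rceil$ rounds for sampling. Consider an edge $g$ alive in $\Theta_{N+1}$ and a group $S$ of at most $s(g)$ agents. For each $k\in J_g$, fix a root that represents an endpoint of $g$ and puts all of $S$ on $k$. After epoch $e$, each member of $S$ estimates $\lambda_g(\nu)$ from its average rewards in that epoch's phases for these roots. The test stops, and reports a sign, the first time the estimate exceeds $3\cdot2^{-e}$ in absolute value.

\emph{Release.} The tests of $S$ determine $\Theta_N,\dots,\Theta_{|S|}$ in turn. For $m\ge|S|$, let $\tau_{S,m}$ be the last stopping epoch among its tests for $\mathcal E_N\cup\dots\cup\mathcal E_m$, or $0$ if there are none. If the $j$th step of a plan has level $m$ and group $S$, it is \emph{in force} from epoch $\tau_{S,m}+1+j$ on. In the phase of a root, each agent goes to the destination of its own last step in force, or to its root position if it has none.

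\section{Main Results}\label{sec:main}

Our first theorem shows that concave weights need no communication.

\begin{theorem}[Concave weights]\label{th:concave}
Let $N\le K$ and let the weights be concave. On every graph, the regret of \texttt{Silent-G} is
\[
O\bigl(N\sqrt{KT}\,\log^{11/2}(NKT)+N^2KD\log T\bigr).
\]
Conversely, if $f_k(c)=c$ for all $k$ and $T\ge K$, then $R^*(T)=\Omega(N\sqrt{KT})$. Both implied constants are absolute.
\end{theorem}

Up to logarithms, the leading term is that of \cite{PZL}. The travel term is larger than theirs by a factor $N$.

\begin{corollary}[Distinct arms]\label{cor:bbs}
Let $G$ be complete, $N\le K$ and $f_k(c)=\min\{c,1\}$. There is a silent policy with regret $\tilde O(N\sqrt{KT}+N^2K)$ under which, with probability at least $1-1/T$, no two agents ever choose the same node.
\end{corollary}

In the next two theorems, $G$, $N$ and the weights are fixed, $T\to\infty$, and the constants may depend on the fixed data.

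\begin{theorem}[General weights]\label{th:general}
\mbox{}
\begin{itemize}
\item[(a)] If the weights have a critical tie, then $R^*(T)=\Omega(T^{2/3})$ and $R^*(T)=O(T^{2/3}\sqrt{\log T})$.
\item[(b)] If they have none, then \texttt{Convoy-G} has regret $O(T^{3/5}\log T)$.
\end{itemize}
\end{theorem}

\begin{theorem}[An intermediate rate]\label{th:middle}
For the weights \eqref{eq:crew}, which have no critical tie,
\[
R^*(T)=\Omega\bigl(T^{4/7}/\log^{1/7}T\bigr).
\]
\end{theorem}

With communication, every choice of weights has regret $\tilde O(\sqrt T)$ \cite{PZL}. The lower bounds in Theorems \ref{th:general} and \ref{th:middle} are therefore caused by silence.

\emph{Proof Ideas.} Steps 1 and 2 give Theorem \ref{th:concave}. Steps 3 and 4 give the other two theorems.

\textbf{Step 1: Distinct Slots.} An agent accepts a move only if it is stable on a box that contains the boxes used by all agents at lower levels. Everyone then accepts the moves on which it depends, so its target slot has been vacated.

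\textbf{Step 2: Few Omitted Moves.} At level $\ell$, about $\varepsilon/r_\ell$ relevant slots have a doubtful rounding. The sorting network spreads each doubt to only $O(\Delta)$ moves. Afterwards, the number of affected moves at most doubles per level, while the cost of omitting a move halves. The expected gap is thus $\tilde O(\varepsilon)$.

\textbf{Step 3: Large Groups Decide First.} In \texttt{Convoy-G}, a level-$m$ step depends only on signs that any $m$ agents can measure together. Its movers act on identical data, so they move in the same epoch.

\textbf{Step 4: A Sample Moves Only Its Witnesses.} We differentiate the law of the allocation with respect to a mean, and split the derivative according to who saw each sample. At a critical tie, small groups cannot switch the allocation and large groups are expensive to form. For \eqref{eq:crew}, the crew can switch between nodes 1 and 2, but the helper cannot safely leave node 3 while the crew is undecided. This bounds a mixed second derivative.

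\begin{remark}[More agents than nodes]
For $N>K$, the same proof gives the upper bound of Theorem \ref{th:concave} with $K$ replaced by $N$.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}

We have shown that silent agents with concave weights match the leading term of the centralized guarantee of \cite{PZL}, and we have characterized the weights that force regret $T^{2/3}$. Several questions remain. We place the exponent of \eqref{eq:crew} only in $[4/7,3/5]$, and we do not characterize the weights that admit $\tilde O(\sqrt T)$ regret. The lower bound in Theorem \ref{th:concave} uses linear weights, so particular concave weights may allow a better dependence on $N$. Our results concern regret only, and we make no claim about running time.

\section*{APPENDIX}
\section*{PROOF OF THEOREM \ref{th:concave} AND COROLLARY \ref{cor:bbs}}

Let $\mathcal G$ be the event that
\begin{itemize}
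\item $\xi_s\le\Lambda$ for every slot $s$; and
\item for every agent, node $k$ and $j\le T$, the mean of the first $j$ rewards that the agent sees at $k$ is within $\sqrt{\Lambda/j}$ of $\mu_k$.
\end{itemize}
By Hoeffding's inequality,
\[
\Prob(\neg\mathcal G)\le NKe^{-\Lambda}+2NKTe^{-2\Lambda}\le1/T .
\]
Gaps are at most $N$, so $\neg\mathcal G$ contributes at most $N$ to the regret. All deterministic statements below are made on $\mathcal G$.

We use two facts about the scores \eqref{eq:score}.

(S1) A level-$\ell$ score exceeds the slot's value by an amount in $[0,\rho_\ell]$. So $S_\ell(x)$ contains every slot of value above $\theta_1(x)+\rho_\ell$, and none of value below $\theta_1(x)-\rho_\ell$.

(S2) A test slot $(k,1)$ lies in $S_\ell(x)$ if $p_{k,n}(x)<\Lambda r_\ell$. Indeed, its score then exceeds $\theta_n(x)+2\Lambda r_\ell$. It can be beaten only by the at most $N-n$ slots of value above $\theta_n(x)$ and the at most $n-1$ other test slots. In particular, $S_0$ contains all test slots.

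\begin{lemma}[Nested boxes]\label{lem:box}
If $y\in\Bx(x,h)$ and $h\le H$, then for all $k$ and $n$,
\begin{equation}\label{eq:slow}
|\omega_{k,n}(y)-\omega_{k,n}(x)|\le(2h/H)\,\omega_{k,n}(x).
\end{equation}
If $x\in\Bx(\mu,1)$ and $2\le h\le H/2$, then
\begin{equation}\label{eq:nest}
\Bx(\mu,h-2)\subseteq\Bx(x,h)\subseteq\Bx(\mu,h+2).
\end{equation}
\end{lemma}
\begin{proof}
Letting $\ell\to\infty$ in the definition of $m_{k,n}$ gives
\begin{equation}\label{eq:mp}
0\le m_{k,n}\le\max\{0,p_{k,n}\}.
\end{equation}
A slot $s$ of node $k$ has $v_s(x)\le x_k$. Between $x$ and $y$, its value therefore changes by at most $\max\{h\eta_n,\theta_n(x)-v_s(x)\}$. A value at least $\theta_n(x)$ stays at least $\theta_n(x)-h\eta_n$. A value at most $\theta_n(x)$ stays at most $\theta_n(x)+h\eta_n$. Hence $|\theta_n(y)-\theta_n(x)|\le h\eta_n$.

It follows that $m_{k,n}$ changes by at most $h\eta_n+|y_k-x_k|\le2h\,\omega_{k,n}(x)$, which proves \eqref{eq:slow}. For $x\in\Bx(\mu,1)$ and $h\le H/2$, \eqref{eq:slow} gives $|h\omega_k(x)-h\omega_k(\mu)|\le\omega_k(\mu)$. The triangle inequality yields \eqref{eq:nest}.
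\end{proof}

\begin{lemma}[Estimates]\label{lem:est}
In every epoch, $x^i\in\Bx(\mu,1)$ for all $i$.
\end{lemma}
\begin{proof}
Fix $i,k,n$. Let $b=\min\{1,\sqrt{\Lambda/j}\}$, where $j$ counts the rewards that $i$ has seen at $k$. We show by induction that $b\le\omega_{k,n}(\mu)$ at the start of each epoch, simultaneously for all $i,k,n$. In epoch $0$ this holds because $\eta_n\ge1$.

If $m_{k,n}(\mu)>H\eta_n$, then $\omega_{k,n}(\mu)$ is unchanged in the next epoch, and $b$ does not increase. Otherwise, consider the $N$ phases for this $n$ whose block contains $k$. Every move out of $(k,1)$ is held at $\mu$. By \eqref{eq:nest}, $\mu$ lies in every box that $i$ uses, so $i$ accepts no such move. By (S2), in one of these phases the token of $i$ starts on $(k,1)$. Agent $i$ then samples $k$ at least $4\Lambda/\eta_n^2$ times. So $b\le\eta_n/2$, which is the next epoch's $\eta_n$.
\end{proof}

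Now fix a phase and put $Y=\Bx(\mu,h_0)$. Let $u_\ell$ be the number of level-$\ell$ moves of $\Plan(\mu)$ that are not stable on $Y$.

\begin{lemma}[Distinct slots]\label{lem:safe}
The agents choose distinct slots. The resulting allocation has gap at most $N\rho_L+\sum_{\ell=1}^L4\rho_\ell u_\ell$.
\end{lemma}
\begin{proof}
Call a subset of $\Plan(\mu)$ \emph{closed} if it contains the past of each of its moves. Apply a closed set in order of level. By induction, each move finds its two slots in the same state as in the full plan. So it carries the same token, and its target is empty.

Suppose that $i$ accepts a level-$\ell$ move. For any agent $i'$ and any $1\le\ell'<\ell$, Lemma \ref{lem:est} and \eqref{eq:nest} give
\[
\Bx(x^{i'},4\ell')\subseteq\Bx(\mu,4\ell-2)\subseteq\Bx(x^i,4\ell).
\]
The second inclusion holds for every $\ell\ge1$, so the move belongs to $\Plan(\mu)$. Each move in the past of a stable move is stable on the same set. Hence all other moves in its past are accepted by every agent.

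Each agent's accepted set is therefore closed. So is the set $A$ of moves that are accepted by the agent whose token they carry. The chosen slots are exactly the result of applying $A$, so they are distinct. By \eqref{eq:nest}, $A$ contains every move that is stable on $Y$.

By (S1), the total value of $S_L(\mu)$ is within $N\rho_L$ of the optimum. The total value of the chosen slots is less than that of $S_L(\mu)$ by the sum of $v_b(\mu)-v_a(\mu)$ over the omitted moves $(\ell,a,b)$. Here $a\in S_{\ell-1}(\mu)$ and $b\notin S_{\ell-1}(\mu)$. By (S1), each term is at most $2\rho_{\ell-1}=4\rho_\ell$.
\end{proof}

\begin{lemma}[Ranks]\label{lem:rank}
Suppose the sets in a family agree outside a set $W$ of slots. Then each slot, with at most $(\Delta+1)|W|$ exceptions, either belongs to none of the sets or has the same rank in all of them.
\end{lemma}
\begin{proof}
Run the network once with all keys in $W$ set to $0$, and once with all of them set to $1$. Comparators are monotone and preserve the number of ones. So before each layer the two runs differ on exactly $|W|$ wires, which we call uncertain. Every other wire carries the same key for all sets in the family.

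Follow the slots outside $W$ in the run for one fixed set. Until a slot is compared with an uncertain wire, it stays on certain wires and its route is the same for all sets. Each layer ends this for at most $|W|$ slots.
\end{proof}

\begin{lemma}[Omitted moves]\label{lem:omit}
For $1\le\ell\le L$,
\[
\E[r_\ell u_\ell\mathbf 1_{\mathcal G}]=O(LH\varepsilon).
\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_1(\mu)$. At level $\ell$, call a slot \emph{high} if $v_s(\mu)>\theta+2\rho_\ell$, \emph{low} if $v_s(\mu)<\theta-2\rho_\ell$, and \emph{middle} otherwise. Let $n_\ell\ge1$ be $N$ minus the number of high slots. By (S1), high slots lie in both $S_{\ell-1}(\mu)$ and $S_\ell(\mu)$, so $u_\ell\le n_\ell$.

Call $\ell$ \emph{coarse} if $n_\ell r_\ell\ge2H\varepsilon$. The lemma is immediate for the other levels. The coarse levels are deterministic, and they form an initial segment because $n_\ell r_\ell$ decreases.

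\emph{(i) Slots whose selection varies.} Let $\ell$ be coarse. Let $W_\ell$ be the set of slots whose membership in $S_\ell(y)$ varies over $y\in Y$; note that $W_0=\emptyset$. Let $n'$ be the largest power of two with $n'\le n_\ell$. Then
\[
\eta_{n'}\le2\varepsilon/n_\ell\le r_\ell/H,\qquad \theta_{n'}(\mu)\le\theta+2\rho_\ell .
\]
For a slot $s$ of node $k$ and $y\in Y$, \eqref{eq:mp} gives
\[
|y_k-\mu_k|\le\frac{\max\{r_\ell,\ \theta+2\rho_\ell-v_s(\mu)\}}{40\Lambda}.
\]
If $s$ is not low, this is at most $r_\ell/2$. If $s$ is low, it implies $v_s(y)<\theta-2\rho_\ell+r_\ell/2$.

At $y$, at least $N$ slots thus have score at least $\theta-r_\ell/2$, and every low slot scores less. Every high slot scores more than $\theta+\rho_\ell+r_\ell/2$, which only the fewer than $N$ slots with $v_s(\mu)>\theta$ can do. So $S_\ell(y)$ consists of the high slots and the $n_\ell$ best middle slots.

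Define the \emph{ideal score} $\sigma_s$ by putting $\mu_k$ in place of $q_\ell(x_k)$ in \eqref{eq:score}. For a middle slot, the score at $y$ minus $\sigma_s$ lies in $[-r_\ell/2,3r_\ell/2]$. Let $\tau_s$ be the $n_\ell$th largest ideal score among the other middle slots, or $-\infty$ if there are too few. Call a middle slot a \emph{candidate} if $\sigma_s+2r_\ell\ge\tau_s$. No other middle slot is ever selected.

Since $\xi_s$ is exponential and independent of $\tau_s$,
\[
\Prob(s\text{ is a candidate})\le e^2\,\Prob(\sigma_s>\tau_s).
\]
The expected number of candidates is therefore at most $e^2n_\ell$. The set of candidates is independent of $U$.

The node $k$ of a candidate has $p_{k,n'}(\mu)\le4\rho_\ell$, and hence $m_{k,n'}(\mu)\le d_\ell(\mu_k)$. If $d_\ell(\mu_k)>h_0\eta_{n'}$, then $|y_k-\mu_k|<d_\ell(\mu_k)$ on $Y$, so the candidate's score is constant on $Y$. Let $z$ count the candidates with $d_\ell(\mu_k)\le h_0\eta_{n'}$. As $\Prob(d_\ell(\mu_k)\le a)\le2a/r_\ell$, we have $\E z\le4e^2h_0\varepsilon/r_\ell$.

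The remaining candidates have a fixed order. Those selected form a prefix whose length lies between $n_\ell-z$ and $n_\ell$. Thus $|W_\ell|\le2z$, and
\begin{equation}\label{eq:W}
\E[r_\ell|W_\ell|\mathbf 1_{\mathcal G}]=O(h_0\varepsilon).
\end{equation}

\emph{(ii) Held moves.} Suppose a level-$\ell$ move of $\Plan(\mu)$ out of the test slot $(k,1)$ is held at some $y\in Y$. By \eqref{eq:slow}, $m_{k,n}(\mu)\le2H\eta_n$. So some $j$ satisfies
\[
d_j(\mu_k)<3H\eta_n,\qquad p_{k,n}(\mu)-4\rho_j<3H\eta_n .
\]
Also $p_{k,n}(\mu)\ge\Lambda r_\ell$, by (S2). If $r_\ell\ge6H\eta_n$, these give $r_j>r_\ell/40$, so $j\le\ell+5$. The grids are nested, and therefore $d_{\ell+5}(\mu_k)<3H\eta_n$. If $r_\ell<6H\eta_n$, this last inequality is trivially true.

It holds with probability at most $192H\eta_n/r_\ell$. There are at most $n$ test slots, and $n\eta_n=\varepsilon$. So the expected number of such moves on $\mathcal G$ is $O(H\varepsilon/r_\ell)$.

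\emph{(iii) Propagation.} Call the two slots of a level-$\ell$ move of $\Plan(\mu)$ level-$\ell$ \emph{partners}. Let $Z_\ell$ consist of the sources of the moves in (ii), and the slots whose level-$\ell$ move, or lack of one, varies over $Y$.

Apply Lemma \ref{lem:rank} with $W=W_{\ell-1}\cup W_\ell$ to the departing sets and to the arriving sets. The move of a slot can vary only if it or its partner is an exception. This affects at most $4(\Delta+1)|W|$ slots. Since $\Delta=O(\Lambda)$, \eqref{eq:W} and (ii) give
\[
\E[r_\ell|Z_\ell|\mathbf 1_{\mathcal G}]=O(H\varepsilon)
\]
for coarse $\ell$.

Let $\mathcal D_0=\emptyset$. Let $\mathcal D_\ell$ consist of the slots in $\mathcal D_{\ell-1}\cup Z_\ell$ and their level-$\ell$ partners. We claim that for $s\notin\mathcal D_\ell$, the moves of level at most $\ell$ touching $s$ are the same throughout $Y$ and are stable on $Y$. Indeed, $s$ and its partner, if any, lie outside $\mathcal D_{\ell-1}\cup Z_\ell$. The past of their move consists of that move and the pasts of the lower-level moves touching them. The claim follows by induction.

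Thus $u_\ell\le|\mathcal D_\ell|$. Since $|\mathcal D_\ell|\le2(|\mathcal D_{\ell-1}|+|Z_\ell|)$, we obtain $r_\ell u_\ell\le2\sum_{j\le\ell}r_j|Z_j|$. Taking expectations finishes the proof.
\end{proof}

We can now prove the upper bound. Since $L=O(\Lambda)$ and $H=O(\Lambda^2)$, Lemmas \ref{lem:safe} and \ref{lem:omit} bound the expected gap of a phase in epoch $e$, on $\mathcal G$ and after travel, by
\[
5\Lambda N/T+O(\Lambda^5N2^{-e}).
\]
An epoch has $N\sum_n\lceil K/n\rceil\le4NK$ phases. Epoch $e$ lasts at least $4^e$ rounds, so there are $O(\log T)$ epochs. Charging $N$ for each of the first $D$ rounds of every phase costs $O(N^2KD\log T)$. The number of other rounds in epoch $e$ is at most
\[
\sum_{n\in\mathcal N}\frac{2K}{n}\cdot N\cdot\frac{4\Lambda n^2}{\varepsilon^2}\le16K\Lambda4^e .
\]
Finally, $\sum_e2^{-e}\min\{T,16K\Lambda4^e\}=O(\sqrt{K\Lambda T})$. These rounds therefore cost $O(\Lambda^{11/2}N\sqrt{KT})$, as claimed.

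For the lower bound, we use the proof of \cite[Thm.~5.1]{ACFS}. Give one uniformly random node Bernoulli rewards of mean $1/2+c\sqrt{K/T}$, for a small absolute constant $c$, and give the others mean $1/2$. For $T\ge K$, every single-agent policy has regret $\Omega(\sqrt{KT})$ on average over this prior. When $f_k(c)=c$, the team's regret is the sum of its members' regrets, and each silent agent follows a single-agent policy. Theorem \ref{th:concave} follows.

For Corollary \ref{cor:bbs}, run \texttt{Silent-G} with the slots $(k,1)$ only. There are at least $N$ of them, and the proof is unchanged. Since $D=1$, no round is spent in transit. Lemma \ref{lem:safe} then excludes collisions on $\mathcal G$.

\section*{PROOF OF THEOREM \ref{th:general}}

\subsection*{Upper Bounds}

For (a), the agents gather and spend $\lceil T^{2/3}\rceil$ rounds together at each node. They then play an allocation that is optimal for their common estimate. By Hoeffding's inequality, its expected gap is $O(T^{-1/3}\sqrt{\log T})$.

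For (b), we first prove Lemma \ref{lem:chain}. The normal cones of the two vertices meet $\Theta$ in sets with nonempty interior. A generic segment between these sets lies in $\Theta$ and avoids all normal cones of codimension at least two. It therefore gives a path of alive edges between the vertices.

Let $g$ be an edge of this path, exposed by $\nu'\in\Theta$, and let $k\in J_g$ attain $s(g)$. Over $\Opt(\nu')$, the extreme values of $f_k(c_k)$ occur at the endpoints of $g$. Rescaling $\nu'$ into $(0,1)^K$ does not change $\Opt(\nu')$. As there is no critical tie, an $s(g)$-chain in $\Opt(\nu')$ joins representatives of the two endpoints.

Two allocations that represent the same point are joined by a $1$-chain of such allocations. Indeed, each $f_k$ is constant between their counts at $k$, so agents can be moved one at a time. Concatenating these chains and deleting loops proves Lemma \ref{lem:chain}.

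We turn to \texttt{Convoy-G}. By Hoeffding's inequality, with probability at least $1-1/T$ we have $\|z-\mu\|_\infty\le\delta$, and every node's average reward over the sampling rounds of each phase of epoch $e$ is within $2^{-e}$ of its mean. We work on this event. Then $\nu\in\Theta_{N+1}$.

Let $e_g$ be the first $e\ge0$ with $|\lambda_g(\nu)|>2\cdot2^{-e}$. Let $E_m$ be the largest $e_g$ over $g\in\mathcal E_N\cup\dots\cup\mathcal E_m$, or $0$ if there is none.

Suppose the phases used by a test of $g$ are played at their roots through epoch $e_g+1$. The members of the group then have identical estimates, with error at most $2^{-e}$ in epoch $e$. The test cannot stop before epoch $e_g$, must stop by epoch $e_g+1$, and reports the correct sign.

We show by induction on the epoch that this supposition holds for every $m$ and $g\in\mathcal E_m$. If it holds before epoch $e$, then all regions computed so far are correct, and tests of other edges have not been consulted. Moreover, no step of level $m'$ is in force in epoch $e$ unless $e\ge E_{m'}+2$. The endpoints of $g$ are alive in $\Theta_{m+1}$, so the plans from their roots have steps only at levels $m'\le m$. For these levels $E_{m'}\ge e_g$. If $e\le e_g+1$, the phases are therefore played at their roots. This completes the induction.

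It follows that the members of $S$ agree on $\tau_{S,m}$, and that $\tau_{S,m}\in\{E_m,E_m+1\}$. Let steps $j$ and $j+1$ of a plan have groups $S,S'$ and levels $m\ge m'$. Then
\[
\tau_{S,m}+1+j\le E_m+2+j\le\tau_{S',m'}+1+(j+1).
\]
So the steps in force form a prefix of the plan, and each is taken by its whole group. The allocation played is optimal somewhere in $\Theta_{N+1}$, and its gap is $O(\delta)$.

From epoch $E_1+2+N|\mathcal C|$ on, all steps are in force. No edge is alive in $\Theta_1$, so by the generic segment argument only one vertex is alive there. It is optimal at $\nu$, and its gap is $O(T^{-2/5})$.

Each $\lambda_g(\nu)$ has density at most $KT^{2/5}$. A union bound over the edges of $\mathcal P$ gives
\[
\Prob(e<E_1+2+N|\mathcal C|)=O(2^{-e}T^{2/5}).
\]
Initialization, travel and the epochs with all steps in force cost $O(T^{3/5})$. The other epochs cost
\[
\sum_{e:\ \Lambda4^e=O(T)}O\bigl(\delta\cdot\Lambda4^e\cdot2^{-e}T^{2/5}\bigr)=O(\Lambda T^{3/5}).
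\]
This proves (b).

\subsection*{Lower Bound}

Fix a silent policy whose worst-case regret is at most $R$, where $R\ge1$. Put all of its randomness into the seed, together with an independent uniform round $t^*\in[T]$ that the policy ignores. For every instance and every $a>0$,
\begin{equation}\label{eq:markov}
\Prob(\text{the gap in round }t^*\text{ is at least }a)\le R/(aT).
\end{equation}

We use Bernoulli rewards with means in a fixed compact subset of $(0,1)$. Put $Z_{k,t}=(X_{k,t}-\mu_k)/(\mu_k(1-\mu_k))$. For $S\subseteq[N]$, let $M^k_S$ be the sum of $Z_{k,t}$ over the rounds in which the set of agents on $k$ is exactly $S$.

Let $\phi$ be a bounded function of the seed and the rewards that does not involve $\mu_k$. Differentiating the product measure gives
\begin{equation}\label{eq:russo}
\frac{\partial}{\partial\mu_k}\E\phi=\sum_{S\subseteq[N]}\E[\phi M^k_S].
\end{equation}
This is the Margulis--Russo formula \cite{OD}, split according to who saw each sample. An agent's \emph{view} consists of the seed and all of its observations.

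\begin{lemma}[Witnesses]\label{lem:wit}
If $\phi$ is a bounded function of the views of the agents outside $S$, then $\E[\phi M^k_S]=0$.
\end{lemma}
\begin{proof}
Let $I_t$ indicate that the set of agents on $k$ in round $t$ is $S$. It is determined before $X_{k,t}$ is drawn. When $I_t=1$, changing $X_{k,t}$ changes no view outside $S$. So $\phi I_t$ does not depend on $X_{k,t}$, and $\E[\phi I_tZ_{k,t}]=0$.
\end{proof}

A \emph{partial sum} is any $M=\sum_tI_tZ_{k,t}$ in which the indicator $I_t$ is determined before the rewards of round $t$. It is a martingale sum with bounded increments, so
\begin{equation}\label{eq:var}
\E M^2=O\Bigl(\E\sum\nolimits_tI_t\Bigr).
\end{equation}
Always $|M|=O(T)$. By Azuma's inequality, $|M|=O(\sqrt{T\log T})$ outside an event of probability $T^{-5}$. So for any event $A$ and partial sums $M,M'$,
\begin{align}
\E[\mathbf 1_A|M|]&=O\bigl(\Prob(A)\sqrt{T\log T}+1\bigr),\label{eq:one}\\
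\E[\mathbf 1_A|MM'|]&=O\bigl(\Prob(A)\,T\log T+1\bigr).\label{eq:two}
\end{align}

Now let $(\nu,k)$ be a critical tie, with $s$ as in the definition. We may assume $R\le T^{2/3}$. Let $F$ be the set of allocations reachable from a maximizer of $f_k(c_k)$ by $s$-chains within $\Opt(\nu)$. It contains no minimizer.

Let $\mu$ equal $\nu$, except that $\mu_k=\nu_k+x$ with $|x|\le\epsilon=o(1)$. Call a round \emph{bad} if its allocation is outside $\Opt(\nu)$. Such allocations have gaps bounded below by a positive constant. So the expected number of bad rounds is $O(R)$, and $\Prob(t^*\text{ is bad})=O(R/T)$.

Let $\phi$ indicate that the allocation in round $t^*$ lies in $F$. There is a constant $c>0$ such that all allocations outside $F$ have gap at least $c\epsilon$ at $x=\epsilon$, and all allocations in $F$ have gap at least $c\epsilon$ at $x=-\epsilon$. Take $\epsilon=4R/(cT)$. By \eqref{eq:markov}, $\E\phi$ rises by at least $1/2$ over $[-\epsilon,\epsilon]$.

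We bound each term of \eqref{eq:russo}. If $|S|>s$, every round counted in $M^k_S$ is bad. By \eqref{eq:var}, the term is $O(\sqrt R)$.

If $|S|\le s$, let $\phi_S$ indicate that the positions in round $t^*$ of the agents outside $S$ can be completed to an allocation in $F$. Any two completions differ by relocating at most $s$ agents. So $\phi_S=\phi$ unless $t^*$ is bad. By Lemma \ref{lem:wit} and \eqref{eq:one}, the term is $O(R\sqrt{\log T/T}+1)=O(\sqrt R)$.

Hence $1/2\le O(\epsilon\sqrt R)=O(R^{3/2}/T)$, and $R=\Omega(T^{2/3})$.

\section*{PROOF OF THEOREM \ref{th:middle}}

We keep the tools of the preceding lower bound, and may assume $1\le R\le T^{3/5}$. Consider the means
\[
\mu=(\tfrac12+x,\ \tfrac12,\ \tfrac12+y),\qquad|x|\le\epsilon,\quad|y|\le\rho,
\]
where $\epsilon=4R/T$ and $\rho=(R\log T)^{1/4}/\sqrt T$. Then $\epsilon=o(\rho)$ and $\rho=o(1)$. Put
\[
\alpha=R^{3/4}\log^{1/4}T=\rho\sqrt{RT}=\frac{R}{\rho T}\sqrt{T\log T}.
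\]
The mean rewards of $C^1,C^2,C^3,C^4$ exceed $2$ by $3x+y$, $y$, $3x$ and $x$, respectively. Call a round \emph{bad} if any other allocation is played. Its gap is at least $1/2-o(1)$, so the expected number of bad rounds is $O(R)$. A round with three agents on node 1, or with at least two on node 3, is bad.

Write $V_S=M^1_S$ and $W_S=M^3_S$. The following variables refer to round $t^*$.
\begin{itemize}
\item $u_i$ indicates that agent $i$ is on node 3.
\item $\chi_i$ is $1$, $-1$ or $0$ when agent $i$ is on node 1, 2 or 3.
\item $\beta_i$ is $1$ if the two agents other than $i$ are both on node 1, $-1$ if both are on node 2, and $0$ otherwise.
\end{itemize}
Then $\phi=\sum_iu_i\beta_i$ equals $1$ on $C^1$, $-1$ on $C^2$, and $0$ otherwise. Define
\[
\Phi_i(x,y)=\E\bigl[u_i\beta_i\,V_{[3]\setminus\{i\}}\bigr].
\]
This is the response of the crew to the samples of node 1 that it shares, while $i$ waits on node 3.

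\begin{lemma}[Boundary values]\label{lem:bdry}
We have $\Phi_i(x,-\rho)=O(\alpha)$. At $y=\rho$,
\[
\partial_x\E\phi=\sum\nolimits_i\Phi_i(x,\rho)+O(\alpha).
\]
\end{lemma}
\begin{proof}
At $y=-\rho$, \eqref{eq:markov} shows that $C^1$ or $C^2$ is played in round $t^*$ with probability $O(R/(\rho T))$. Otherwise $u_i\beta_i=0$. So \eqref{eq:one} gives the first claim.

At $y=\rho$, all allocations other than $C^1$ and $C^2$ together have probability $O(R/(\rho T))$. By \eqref{eq:one}, altering $\phi$ on them changes each term of \eqref{eq:russo} by $O(\alpha)$. On $C^1$ and $C^2$, the positions of any two agents determine $\phi$. So the terms with $|S|\le1$ are $O(\alpha)$, by Lemma \ref{lem:wit}. On the same allocations, $\phi=u_i\beta_i+\chi_i$. So the term with $S=[3]\setminus\{i\}$ is $\Phi_i+O(\alpha)$. The term with $S=[3]$ is $O(\sqrt R)$, by \eqref{eq:var}.
\end{proof}

\begin{lemma}[Conservation]\label{lem:cons}
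$|\partial_y\Phi_i(x,y)|=O(\sqrt{RT})$.
\end{lemma}
\begin{proof}
Name the agents $\sa=i$, $\sbb$ and $\scc$. Write $u=u_\sa$ and $\beta=\beta_\sa$. By \eqref{eq:russo},
\[
\partial_y\Phi_i=\sum\nolimits_S\E[u\beta\,V_{\sbb\scc}W_S].
\]
Write $\approx$ for equality up to $O(\sqrt{RT})$. In the expectation of an $O(1)$ factor times two partial sums, two changes are allowed under $\approx$.
\begin{itemize}
\item We may alter the factor when $t^*$ is bad. By \eqref{eq:two}, this costs $O(R\log T)$.
\item We may alter either sum by a partial sum that counts only bad rounds. By \eqref{eq:var} and Cauchy--Schwarz, this costs $O(\sqrt{RT})$.
\end{itemize}
In particular, the terms with $|S|\ge2$ are $\approx0$. The term with $S=\emptyset$ vanishes by Lemma \ref{lem:wit}.

\emph{The terms $S=\{\sbb\}$ and $S=\{\scc\}$.} By symmetry, it is enough to treat $\{\sbb\}$. Unless $t^*$ is bad, $u\beta=u\chi_\sbb=u\chi_\scc$. The sum $V_{\sbb\scc}+V_\scc$ counts the rounds in which $\scc$ is on node 1 and $\sa$ is not. It is thus a function of the views of $\sa$ and $\scc$.

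Let $W^+_\sbb=\sum_{S\ni\sbb}W_S$. This is a function of the view of $\sbb$, and it differs from $W_\sbb$ only in bad rounds. Lemma \ref{lem:wit} gives
\[
\E[u\chi_\scc(V_{\sbb\scc}+V_\scc)W_\sbb]=0,\qquad \E[u\chi_\sbb V_\scc W^+_\sbb]=0 .
\]
Subtracting yields $\E[u\beta V_{\sbb\scc}W_\sbb]\approx0$.

\emph{The term $S=\{\sa\}$.} Run two copies $\sa^0,\sa^1$ of agent $\sa$ and two copies $\Pi^0,\Pi^1$ of the pair $\{\sbb,\scc\}$, all with the same seed. In each round, after all copies have moved, draw rewards independently across nodes as follows.
\begin{itemize}
\item Node 1 gets two rewards $X^0,X^1$. They are equal if a copy of $\sa$ is there, and independent otherwise.
\item Node 2 gets one reward.
\item Node 3 gets two rewards $Y^0,Y^1$. They are equal if a member of $\Pi^0$ or $\Pi^1$ is there, and independent otherwise.
\end{itemize}
The pair $\Pi^l$ reads $X^l$ at node 1, and $\sa^j$ reads $Y^j$ at node 3. All other readings are unambiguous.

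Let $\mathcal T^{jl}$ be the reward table that uses $X^l$ and $Y^j$. Given the whole joint past, each row of $\mathcal T^{jl}$ has the correct product law. Also, $(\sa^j,\Pi^l)$ is the run of the policy on $\mathcal T^{jl}$. All four runs therefore obey the regret bound. The two allowed changes remain valid if ``bad'' means bad in some run.

Let $u^j$ and $\beta^l$ be the values of $u$ and $\beta$ for $\sa^j$ and $\Pi^l$. Unless $t^*$ is bad,
\begin{equation}\label{eq:square}
(u^0-u^1)(\beta^0-\beta^1)=0 .
\end{equation}
To see this, suppose $u^0\ne u^1$. One copy of $\sa$ is on node 3, so each pair sits together on node 1 or on node 2. The other copy of $\sa$ is on one of these two nodes, and both pairs must avoid it. Hence $\beta^0=\beta^1$.

We define four partial sums for $\mathcal T^{00}$. At node 1, $V^+$ counts the rounds in which both members of $\Pi^0$ are present, and $V^-$ counts those among them in which no copy of $\sa$ is present. At node 3, $W^+$ counts the rounds in which $\sa^0$ is present, and $W^-$ counts those among them in which no member of either pair is present. Both $V^\pm$ differ from the sum $V_{\sbb\scc}$ of this run only in bad rounds. The same holds for $W^\pm$ and $W_\sa$.

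Take any function of the seed and $\mathcal T^{jl}$, and form its Doob martingale in the joint filtration. Given the past, each increment depends only on the current row of $\mathcal T^{jl}$. The increments of $W^-$ are conditionally independent of the current rows of $\mathcal T^{10}$ and $\mathcal T^{11}$. Those of $V^-$ are conditionally independent of the current rows of $\mathcal T^{01}$ and $\mathcal T^{11}$. The two increments and the row of $\mathcal T^{11}$ are jointly conditionally independent.

A product of martingales with conditionally independent increments is a martingale, and $V^-$ and $W^-$ start at zero. Given the seed, $u^1\beta^0V^+$ is a function of $\mathcal T^{10}$, $u^0\beta^1W^+$ is a function of $\mathcal T^{01}$, and $u^1\beta^1$ is a function of $\mathcal T^{11}$. Therefore
\begin{gather*}
\E[u^1\beta^0V^+W^-]=0,\qquad\E[u^0\beta^1V^-W^+]=0,\\
\E[u^1\beta^1V^-W^-]=0 .
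\end{gather*}
Multiply \eqref{eq:square} by $V^-W^-$ and take expectations. This gives $\E[u^0\beta^0V^-W^-]\approx0$, and so $\E[u\beta V_{\sbb\scc}W_\sa]\approx0$.
\end{proof}

By Lemmas \ref{lem:bdry} and \ref{lem:cons}, at $y=\rho$ we have
\[
|\partial_x\E\phi|=O(\alpha+\rho\sqrt{RT})=O(\alpha).
\]
At $(x,y)=(\epsilon,\rho)$, every allocation other than $C^1$ has gap at least $\epsilon$. So \eqref{eq:markov} gives $\E\phi\ge1/2$. In the same way, $\E\phi\le-1/2$ at $(-\epsilon,\rho)$. Hence
\[
1\le O(\epsilon\alpha)=O\bigl(R^{7/4}\log^{1/4}(T)/T\bigr).
\]
This gives $R=\Omega(T^{4/7}/\log^{1/7}T)$ and proves Theorem \ref{th:middle}.

\end{document}
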